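# WASTED STEPS OF THE BALL WALK: AN EXPONENTIAL TRAP AND A SHARP WARM-START THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the ball walk in a convex body accepts at least 95% of its proposals in equilibrium. Kannan, Lovász and Simonovits showed that, from a warm start and outside an exceptional event, it then wastes few steps. We study how far this theorem can be improved.

- The warm start cannot be replaced by the center. We construct a symmetric isotropic body in $\mathbb R^n$ in which steps of size $1/40$ have this acceptance rate, but the walk from the center needs $e^{c\sqrt n}$ steps to mix. The step size exceeds the customary bound of inradius divided by $\sqrt n$.
- Under the same acceptance condition, the largest possible fraction of a body on which the acceptance probability is at most $u$ is $u\exp\big(-(1+o(1))\sqrt{\ln(1/u)\ln\ln(1/u)}\big)$, as $u\to0$.

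The second result removes the exceptional event, as those authors conjectured, up to an absolute constant. It also shows that an $L^q$-warm start for the speedy walk bounds the expected number of wasted steps per proper step exactly when $q\ge2$.

## 1. Introduction

The volume algorithm of Kannan, Lovász and Simonovits (1997), cited below as KLS, treats two costs of the ball walk separately. The number of *proper* steps needed for mixing is polynomial from any starting point (KLS, Corollary 4.2). The number of *wasted* steps is controlled by the average local conductance $\lambda$, the acceptance probability at a uniformly random point.

The second bound (KLS, Theorem 4.10) assumes $\lambda\ge0.95$ and has two further restrictions. The starting distribution must be close to stationary, and the expectation is taken outside an exceptional event. KLS conjecture that the exception is unnecessary. They meet the first requirement by walking through a chain of growing bodies. Such annealing schemes are still used to produce warm starts; see Kook and Vempala (2026).

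Some restriction on the start is needed, since a walk that begins in a sharp corner stays there for an exponential time. This motivates the analysis of other walks from cold starts, as in Lovász and Vempala (2006) and Narayanan, Rajaraman and Srivastava (2022). But corners are easy to avoid when choosing a starting point. It is natural to hope that if $\lambda$ is close to 1, then the center of a symmetric, well-rounded body is a good start. We show that this is false: the walk may find a corner on its own.

The closest examples we know concern other chains or other targets. Christensen, Roberts and Rosenthal (2005) observed that the Metropolis-adjusted Langevin algorithm, tuned for equilibrium, can stall at the mode of a Gaussian. Lee, Shen and Tian (2021) proved lower bounds for that algorithm from exponentially warm starts. Bandeira, Maillard, Nickl and Wang (2022) obtained exponential lower bounds for unimodal targets that are not log-concave. In our example the target is uniform on a convex body, and essentially every proposal from the center is accepted.

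We also ask how warm a random start must be. For the related In-and-Out sampler, Kook and Vempala (2025) relaxed a pointwise bound on the initial density to an $L^q$ bound with polylogarithmic $q$. They point out that the obstacle for the speedy walk is the lack of control over the reciprocal of the local conductance. We find the extremal tail of this quantity, and from it the critical value of $q$.

### 1.1 The walks

Let $K\subseteq\mathbb R^n$, $n\ge3$, be a convex body, let $B$ be the unit ball, and let $\delta>0$. At a point $X$, the *ball walk* proposes a uniform point of $X+\delta B$. It moves there if that point is in $K$, which is a proper step, and otherwise stays. Every step costs one oracle call. We omit the coin tosses that make the walk lazy, since they use no calls.

The *local conductance* and its average are
$$\ell(X)=\frac{\operatorname{vol}(K\cap(X+\delta B))}{\operatorname{vol}(\delta B)},\qquad \lambda=\int_K\ell\,dQ,$$
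where $Q$ is the uniform distribution on $K$. The proper steps form the *speedy walk*, whose stationary distribution is $d\hat Q=(\ell/\lambda)\,dQ$. As in KLS, warmness is measured by
$$M(P,\hat Q)=\sup_A\frac{|P(A)-\hat Q(A)|}{\sqrt{\hat Q(A)}}.$$
A body is *isotropic* if $Q$ has mean zero and identity covariance matrix.

## 2. The main results

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$.*

(a) *Let $C\ln n/\sqrt n\le\delta\le1/40$. There are an isotropic convex body $K\subseteq\mathbb R^n$, symmetric in every coordinate hyperplane, and a set $U\subseteq K$, such that*
$$\lambda\ge1-2\delta,\qquad Q(U)\le e^{-cn}.$$
*From any starting point in $\frac1{25}K$, the ball walk stays in $U$ for its first $e^{c\delta\sqrt n}$ steps with probability at least $1-e^{-c\delta\sqrt n}$.*

(b) *If $\delta=1/40$ and isotropy is replaced by the requirement $B\subseteq K\subseteq nB$, the same holds with $n^{2/3}$ in place of $\delta\sqrt n$.*

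In these bodies the ball walk mixes in polynomial time from a warm start, and the speedy walk does so from any start. The delay is entirely due to wasted steps.

Let $\Psi(u)$ be the supremum of $Q(\ell\le u)$ over all dimensions $n\ge 3$, convex bodies and step sizes with $\lambda\ge0.95$.

**Theorem 2.2.** *As $u\to0$,*
$$\Psi(u)=u\,\exp\Big(-(1+o(1))\sqrt{\ln(1/u)\,\ln\ln(1/u)}\Big).$$

**Theorem 2.3.** (a) *If $\lambda\ge0.95$ and the walk starts from $Q_0$, then the expected number of oracle calls needed for $N$ proper steps is at most*
$$\Big(\frac1\lambda+C\,M(Q_0,\hat Q)\Big)N,$$
*where $C$ is an absolute constant.*

(b) *Let either $\mu=\hat Q$ and $1<q<2$, or $\mu=Q$ and $1<q<\infty$. For all large $n$ there is a convex body containing a unit ball and of diameter $n^{O_q(1)}$, with $\lambda\ge0.95$ for $\delta=1/(10\sqrt n)$, that has the following property. For every $0<\varepsilon<1$ there is a distribution $Q_0$ with*
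$$\|dQ_0/d\mu-1\|_{L^q(\mu)}\le\varepsilon$$
*from which the first proper step takes at least $\varepsilon n^n$ calls in expectation.*

Part (a) is the conjectured form of KLS, Theorem 4.10(b), except that we do not make the constant explicit. By Cauchy–Schwarz, $M(Q_0,\hat Q)\le\|dQ_0/d\hat Q-1\|_{L^2(\hat Q)}$. Thus $q=2$ is the threshold relative to $\hat Q$.

### 2.1. The trap

In an isotropic body every coordinate has variance 1 in equilibrium. However, $\mathsf E|x_i|$ is about $0.80$ for a standard Gaussian coordinate and about $0.71$ for a two-sided exponential one of the same variance.

We take a block $x\in\mathbb R^m$ that is exponential in equilibrium and couple it to a block $z\in\mathbb R^m$ that is Gaussian. A walk from the center is approximately Gaussian until it meets the boundary. By then $\|x\|_1/m$ is about $0.75$, so it *overshoots* its equilibrium value.

Now attach a third block $y$ of smaller dimension, confined to a ball whose radius vanishes when $\|x\|_1/m$ is about $0.72$. The uniform distribution hardly sees the region where this ball is small. The walk is driven into that region by the outward drift of $x$, which the few coordinates of $y$ cannot resist. Once there, almost every proposal violates the constraint on $y$.

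### 2.2. The tail

The lower bound in Theorem 2.2 comes from the tip of a long cone, whose dimension is chosen according to $u$. For the upper bound, we control $\int1/\ell$ over the bad set by a Gaussian integral over the exterior of $K$. We then show that deleting a small volume from $K$ changes this integral very little.

### 2.3. Preliminaries

**a. Notation.** We write $|\cdot|$ for the Euclidean norm, $\pi_n=\operatorname{vol}(B)$, and $V$ and $S$ for the volume and surface area of $K$. The letters $c,C$ denote positive absolute constants that may change from line to line. The letter $G$ denotes a standard Gaussian variable or vector.

**b. Preliminaries from probability.** If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $e$ is a unit vector, then $\mathsf P(|\langle e,v\rangle|>t)\le2e^{-nt^2/2}$. The same bound holds for a uniform point of $B$. A random variable with an even log-concave density satisfies $\mathsf EX^2\le2(\mathsf E|X|)^2$ (Karlin, Proschan and Barlow, 1961).

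**c. Preliminaries from geometry.** By KLS, Corollaries 4.5 and 4.6,
$$\lambda\ge1-\frac{\delta S}{2\sqrt n\,V},\qquad\text{and}\qquad \lambda\ge1-\frac{\delta\sqrt n}{2}\ \text{ if $K$ contains a unit ball.}\tag{1}$$

Write Steiner's formula as $\operatorname{vol}(K+tB)=\sum_{j=0}^ns_j(K)t^j$. The Alexandrov–Fenchel inequalities give
$$s_j(K)\le\frac{V}{j!}\Big(\frac SV\Big)^j.\tag{2}$$
Kubota's formula says that $s_j(K)$ is a constant $c_{n,j}$ times the mean volume of the projection of $K$ on a random $(n-j)$-dimensional subspace. See Schneider (2014) for both facts.

## 3. A body with a trap

We prove both parts of Theorem 2.1 together. Let $n^{-1/6}\le b\le1$. Let $0<c_1<1$ be a small absolute constant, to be chosen below, and let $2\ln n/(c_1\sqrt n)\le\delta\le1/40$. Write $n=2m+k$, where
$$\frac{c_1\delta\sqrt n}{2b}\le k\le\frac{c_1\delta\sqrt n}{b}.\tag{3}$$
Then $\ln n\le k\le n^{2/3}$. Throughout this section $n$ is large. The constants in the lemmas and their proofs do not depend on $c_1$.

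### 3.1. The construction

A point is written as $(x,z,y)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^k$, and $w=(x,z)$. Put
$$f(x)=\frac1m\sum_{i=1}^m\sqrt{x_i^2+10^{-4}},\qquad E^\circ=\Big\{w:\ \frac{\sqrt2\,\|x\|_1}{m}+\frac{|z|}{\sqrt m}\le2\Big\},$$
$$K^\circ=\{(w,y):\ w\in E^\circ,\ |y|\le0.72-f(x)\}.$$
The function $f$ is convex and $\|x\|_1/m\le f(x)\le\|x\|_1/m+0.01$. So $K^\circ$ is a convex body.

**Lemma 3.1.** *For every fixed $\kappa>0$, a uniform point of $K^\circ$ satisfies*
$$\Big|\frac{\sqrt2\,\|x\|_1}m-1\Big|\le\kappa,\qquad\Big|\frac{|z|}{\sqrt m}-1\Big|\le\kappa,\qquad|x|^2\ge(1-\kappa)m\tag{4}$$
*with probability at least $1-e^{-c(\kappa)n}$. Moreover, $\mathsf Ex_1^2\to1$, $\mathsf Ez_1^2\to1$, and $c/k\le\mathsf Ey_1^2\le C/k$.*

**Proof.** First let $w$ be uniform in $E^\circ$. Both $\|x\|_1/(\sqrt2m)$ and $|z|/(2\sqrt m)$ have the Beta$(m,m+1)$ distribution. The direction $x/\|x\|_1$ is distributed as $X/\|X\|_1$, where the $X_i$ are independent two-sided exponential variables of variance 1. Apply Chernoff bounds to the Beta variables, to $\|X\|_1$, and to the lower tail of $\sum X_i^2$. They show that (4) fails with exponentially small probability.

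Taking $\kappa=10^{-3}$, we see in particular that
$$0.72-f(x)\ge1/500\quad\text{on at least half of }E^\circ.\tag{5}$$

For a uniform point of $K^\circ$, the density of $w$ on $E^\circ$ is proportional to $(0.72-f(x))_+^k$. By (5), it is at most $2\cdot500^k=e^{o(n)}$ times the uniform density. This proves the first assertion.

Since $\|x\|_1/m$ and $|z|/\sqrt m$ are bounded, it follows that $\mathsf Ez_1^2\to1$ and $\mathsf E|x_1|\to1/\sqrt2$. Also $\liminf\mathsf Ex_1^2\ge1$ by (4), while $\mathsf Ex_1^2\le2(\mathsf E|x_1|)^2\to1$. Finally,
$$\mathsf Ey_1^2=\frac{\mathsf E(0.72-f(x))^2}{k+2},$$
and the numerator lies between two positive constants. $\square$

Multiply the three blocks of $K^\circ$ by
$$\alpha=(\mathsf Ex_1^2)^{-1/2},\qquad\beta=(\mathsf Ez_1^2)^{-1/2},\qquad a=b\,(\mathsf Ey_1^2)^{-1/2},$$
respectively. The result is our body
$$K=\{(w,y):\ w\in E,\ |y|\le h(w)\},\qquad h(w)=a\big(0.72-f(x/\alpha)\big),$$
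where $E$ is the image of $E^\circ$.

The body $K$ is invariant under sign changes and under permutations within each block. Hence it is isotropic when $b=1$. We have $\alpha,\beta\to1$ and $cb\sqrt k\le a\le Cb\sqrt k$. The function $h$ is concave, with
$$|\nabla h|\le Ca/\sqrt m,\qquad\|\nabla^2h\|_{\rm op}\le Ca/m.\tag{6}$$
Put
$$U=\{(x,z,y)\in K:\ |z|^2\le0.92\,m\}.$$
By Lemma 3.1, $Q(U)\le e^{-cn}$.

**Lemma 3.2.** *If $c_1$ is small enough, then $\lambda\ge1-2\delta$.*

**Proof.** The set $E$ contains the ball of radius $\sqrt m$ about the origin. Consider the part of $\partial K$ where $w\in\partial E$. The cone from the origin over this part lies in $K$, so its area is at most $nV/\sqrt m\le2\sqrt n\,V$.

The remaining part has area
$$\int_{E\cap\{h>0\}}k\pi_kh^{k-1}\sqrt{1+|\nabla h|^2}\,dw,\qquad\text{whereas}\qquad V=\int_{E\cap\{h>0\}}\pi_kh^k\,dw.$$
Here $|\nabla h|=o(1)$. Splitting at $h=a/1000$ and using (5), we get
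$$\frac{\int h^{k-1}}{\int h^k}\le\frac{1000}a+\frac{2(a/1000)^{k-1}}{(a/500)^k}\le\frac{2000}a.$$
So this area is at most $C(\sqrt k/b)V$. By (3) and $b\ge n^{-1/6}$, we have $\sqrt k/b\le\sqrt{c_1n}$. Thus $S\le3\sqrt n\,V$ for small $c_1$, and (1) applies. $\square$

### 3.2. The walk

Write a proposed step as $(u',u'')\in\mathbb R^{2m}\times\mathbb R^k$. Put
$$r=\delta\sqrt{k/n},$$
which is the typical length of $u''$.

The unit ball contains the product of a $k$-ball of radius $\sqrt{k/n}$ and an $(n-k)$-ball of radius $\sqrt{1-k/n}$. Hence $\pi_k\pi_{n-k}/\pi_n\le(en/k)^{k/2}$. The density of $u''$ is at most $\pi_{n-k}/(\pi_n\delta^k)$, so
$$\mathsf P(|u''-v|\le\rho)\le(2\rho/r)^k\qquad(v\in\mathbb R^k,\ \rho>0).\tag{7}$$

Call a point of $K$ *trapped* if $h(w)\le r/16$.

**Lemma 3.3.** *At a trapped point, $\ell\le2\cdot4^{-k}$.*

**Proof.** By concavity, $h(w+u')\le h(w)+\langle\nabla h(w),u'\rangle$. By (6), $|\nabla h|\le Cr/\delta$. Thus $h(w+u')>r/8$ has probability at most $e^{-cn}\le4^{-k}$. If this event does not occur, acceptance requires $|y+u''|\le r/8$. This has probability at most $4^{-k}$ by (7). $\square$

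To show that the walk is unlikely to leave $U$ before it is trapped, we construct a superharmonic function. Let $T=0.92+10^{-4}$. For $v\in\mathbb R$ and $0\le\tau<T$, let
$$\psi(v,\tau)=\mathsf E\big|v+\sqrt{T-\tau}\,G\big|.$$
Define
$$F(w)=\sum_{i=1}^m\Big(\psi(0,0)-\psi\big(x_i,|z|^2/m\big)\Big)-\frac{|z|^2}{100}$$
on the set $\Omega=\{w:|z|^2/m\le T-10^{-4}/2\}$. This set contains the $w$-component of every point within distance 1 of $U$.

**Lemma 3.4.** (a) *On $\Omega$ we have $|\nabla F|\le C\sqrt m$, $\|\nabla^2F\|_{\rm op}\le C$ and $\Delta F\le-m/100$.*

(b) *$F(w)\le|z|^2$ on $\Omega$.*

(c) *If $(w,y)\in K\setminus U$ and $w\in\Omega$, then $F(w)\ge m/40$.*

**Proof.** (a) Put $\tau=|z|^2/m$. Since $T-\tau$ is bounded away from zero, the first and second derivatives of $\psi$ are bounded. Also $|\nabla\tau|\le2/\sqrt m$, and the Hessian of $\tau$ in $z$ is $(2/m)I$. The chain rule gives the first two bounds.

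The function $\psi$ satisfies $\psi_{vv}+2\psi_\tau=0$. Therefore
$$\Delta F=-\sum_i\Big(\psi_{vv}+2\psi_\tau+\frac{4\tau}m\psi_{\tau\tau}\Big)(x_i,\tau)-\frac m{50}=-\frac m{50}+O(1).$$

(b) We have $\psi(v,\tau)\ge\psi(0,\tau)$, and
$$\psi(0,0)-\psi(0,\tau)=\sqrt{2/\pi}\,\big(\sqrt T-\sqrt{T-\tau}\big)\le\tau.$$

(c) Here $T-\tau\le10^{-4}$, so $\psi(x_i,\tau)\le\sqrt{x_i^2+10^{-4}}$. Since $h(w)\ge0$ and $\alpha\to1$, we have $f(x)\le0.73$. Hence
$$F(w)/m\ge\sqrt{2T/\pi}-0.73-0.01\ge0.025.\qquad\square$$

The next lemma is the main step. It says that, away from the trapped points, the constraint on $y$ is too weak to change the sign of the drift of $F$.

**Lemma 3.5.** *There is an absolute constant $\theta>0$ with the following property, provided that $c_1$ is small enough. If $(w,y)\in U$ is not trapped, and $(w_1,y_1)$ is the position after one step of the ball walk, then*
$$\mathsf Ee^{\theta F(w_1)}\le e^{\theta F(w)}.$$

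**Proof.** The proposal is accepted exactly when $|y+u''|\le h(w+u')$. Indeed, this inequality implies $\sqrt2\,\|x_1\|_1/(\alpha m)\le1.02$ for the proposed block $x_1$. The proposed block $z_1$ satisfies $|z_1|/(\beta\sqrt m)\le0.97$. So $w+u'\in E$ holds automatically.

Put $s=|u'|$ and $t=\sqrt{\delta^2-s^2}$. Given $s$, the vector $u'$ is uniform on a sphere. Given $u'$, the vector $u''$ is uniform in the $k$-ball of radius $t$.

Let $p(t,\rho)$ be the fraction of the ball of radius $t$ about $y$ that lies within distance $\rho$ of the origin, with $p=0$ for $\rho<0$. Write $h=h(w)$ and $\xi=F(w+u')-F(w)$. We must prove
$$\mathsf E\big[(e^{\theta\xi}-1)\,p(t,h(w+u'))\big]\le0.\tag{8}$$

Let $e_1,e_2$ be unit vectors parallel to $\nabla F(w)$ and $\nabla h(w)$, and put
$$Y=1+\frac{\sqrt m}s\big(|\langle e_1,u'\rangle|+|\langle e_2,u'\rangle|\big).$$
Given $s$, the variable $Y$ is sub-Gaussian with an absolute constant. By Lemma 3.4(a), (6) and (3),
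$$|\xi|\le CsY,\qquad\frac kr\,|h(w+u')-h|\le\frac{Cka}{rm}\,sY\le Cc_1sY.\tag{9}$$
The mean value inequality for superharmonic functions gives
$$\mathsf E(\xi\mid s)\le\frac{s^2}{4m}\sup_\Omega\Delta F\le-\frac{s^2}{400}.\tag{10}$$

Put $r_0=r/1000$, and suppose first that $t\ge r_0$. Since $|y|\le h$ and $h>r_0$, the two balls defining $p(t,\rho)$ meet whenever $\rho\ge h-r_0$. By the Brunn–Minkowski theorem, $p(t,\rho)^{1/k}$ is concave in $\rho$ on this range. It is also nonnegative and nondecreasing. Consequently
$$p(t,\rho)\le p(t,h)\Big(1+\frac{\rho-h}{r_0}\Big)^k\quad(\rho\ge h),$$
$$p(t,\rho)\ge p(t,h)\Big(1-\frac{h-\rho}{r_0}\Big)_+^k\quad(\rho\le h).$$
In both cases,
$$|p(t,\rho)-p(t,h)|\le p(t,h)\big(e^{k|\rho-h|/r_0}-1\big).$$
Combining this with (9) and (10), we obtain, for $\theta\le1$,
$$\begin{aligned}
&\mathsf E\big[(e^{\theta\xi}-1)\,p(t,h(w+u'))\mid s\big]\\
&\quad\le p(t,h)\,\mathsf E\big[\theta\xi+C(\theta^2+\theta c_1)s^2Y^2e^{CY}\mid s\big]\\
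&\quad\le p(t,h)\,\theta s^2\Big(-\frac1{400}+C\theta+Cc_1\Big).
\end{aligned}$$
Choose $\theta$ and $c_1$ so that this is at most $-p(t,h)\theta s^2/800$.

We have $\mathsf Et^2=\delta^2(k+2)/(n+2)$ and $t\ge|u''|$. Markov's inequality and (7) show that $r/16\le t\le2r$ with probability at least $1/2$. For such $t$, we have $s^2\ge\delta^2/2$. The intersection defining $p(t,h)$ contains a ball of radius $\min(t,h)/2\ge r/32$, so $p(t,h)\ge64^{-k}$. Thus the event $t\ge r_0$ contributes at most $-c\theta\delta^2\,64^{-k}$ to (8).

The event $t<r_0$ has probability at most $500^{-k}$, by (7). By (9) it contributes at most $C\theta\,500^{-k}$. Since $k\ge\ln n$ and $\delta^2\ge1/n$, the negative contribution dominates. $\square$

**Proof of Theorem 2.1.** A starting point in $\frac1{25}K$ has $|z|^2\le m/100$. So it lies in $U$ and satisfies $F\le m/100$.

Stop the walk when it first leaves $U$ or is trapped. By Lemma 3.5, the stopped process $e^{\theta F}$ is a nonnegative supermartingale. By Lemma 3.4(c), the probability of stopping outside $U$ is at most
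$$e^{-\theta m(1/40-1/100)}\le e^{-cn}.$$

If the walk stops at a trapped point of $U$, then by Lemma 3.3 its next $2^k$ proposals are all rejected with probability at least $1-2^{1-k}$. Therefore its first $2^k$ steps stay in $U$ with probability at least $1-2^{1-k}-e^{-cn}$.

For (a), take $b=1$. For (b), take $b=n^{-1/6}$ and $\delta=1/40$. Then $k$ has order $n^{2/3}$ and $a$ has order $n^{1/6}$. The body contains $(a/2)B$, hence $B$, and it is contained in $nB$. $\square$

**Remarks.** 1. The inradius $\varrho$ of $K$ has order $a$, so $\delta\sqrt n/\varrho$ has order $\sqrt k$. Thus a step size larger than $\varrho/\sqrt n$ by a factor $\omega(\sqrt{\ln n})$ can already cause a superpolynomial delay, while $\lambda\to1$.

2. The construction says nothing about $\delta=O(\varrho/\sqrt n)$. In particular, it does not refute the suggestion in KLS that their Algorithm 5.16 could start at the origin. We do not claim that the exponents $1/2$ and $2/3$ are optimal.

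## 4. Cones

For $D\ge8$, consider
$$K=\{(t,y)\in\mathbb R\times\mathbb R^{n-1}:\ t\le D,\ |y|\le4t/D\},\qquad\delta=\frac1{10\sqrt n}.$$
This cone contains the unit ball about $(D/2,0)$, so $\lambda\ge0.95$ by (1). Let $A=K\cap\{t\le\delta\}$.

**Lemma 4.1.** *We have $Q(A)=(\delta/D)^n$, and $\ell\le(8/D)^{n-1}$ on $A$.*

**Proof.** The first statement follows by similarity. A proper step from $A$ ends in $K\cap\{t\le2\delta\}$. This set has volume $(2\delta/n)\pi_{n-1}(8\delta/D)^{n-1}$. Now use $2\pi_{n-1}/n\le\pi_n$. $\square$

**Proof of the lower bound in Theorem 2.2.** Put $\Lambda=\ln(1/u)$, and choose
$$n=\big\lceil2\sqrt{\Lambda/\ln\Lambda}\,\big\rceil,\qquad D=8u^{-1/(n-1)}.$$
Then $\ell\le u$ on $A$, and
$$Q(A)=u\exp\Big(-\frac\Lambda{n-1}-n\ln(80\sqrt n)\Big).$$
Each of the two terms subtracted in the exponent is $(\frac12+o(1))\sqrt{\Lambda\ln\Lambda}$. $\square$

## 5. The upper bound on the tail

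We first replace the hypothesis on $\lambda$ by a bound on surface area, and the ball by a Gaussian.

**Lemma 5.1.** *If $\lambda\ge0.95$, then $\delta S/V<\frac15\sqrt{n+2}$.*

**Proof.** The function $v\mapsto\operatorname{vol}(K\cap(K+v))/V$ is log-concave and equals 1 at the origin. By Cauchy's projection formula, its one-sided derivative there in direction $v$ is $-\|v\|_*$, where
$$\|v\|_*=\frac1{2V}\int_{\partial K}|\langle v,\nu\rangle|$$
and $\nu$ is the unit normal. Hence $\lambda\le\mathsf Ee^{-\|v\|_*}$ for $v$ uniform in $\delta B$.

Put $\kappa=\delta S/(2V\sqrt{n+2})$. A coordinate of $v$ has $\mathsf Ev_1^2=\delta^2/(n+2)$ and $\mathsf Ev_1^4\le3(\mathsf Ev_1^2)^2$. Hölder's inequality gives $\mathsf E\|v\|_*\ge\kappa/\sqrt3$, and Minkowski's inequality gives $\mathsf E\|v\|_*^2\le\kappa^2$. If $\kappa\ge0.1$, then
$$\lambda\le\mathsf Ee^{-\|v\|_*/(10\kappa)}\le1-\frac{0.1}{\sqrt3}+0.005<0.95.\qquad\square$$

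Rescale so that $\delta\sqrt{e/n}=\sqrt2$. Since $n\ge3$, Lemma 5.1 now gives $S/V<1/3$. Define the log-concave function
$$g(x)=\mathsf P(x+\sqrt2\,G\in K).$$

**Lemma 5.2.** *We have $\ell\ge g$ on $K$. The function $\sqrt{\ln(1/g)}$ is $\frac12$-Lipschitz.*

**Proof.** Since $\pi_n\le(2\pi e/n)^{n/2}$, we have
$$\mathsf P(\sqrt2\,|G|\le\rho)\le\frac{\pi_n\rho^n}{(4\pi)^{n/2}}\le(\rho/\delta)^n.$$
So the Gaussian step is stochastically longer than the ball step. Both have a uniform direction independent of their length, and $K$ is star-shaped about $x$. This proves the first assertion.

For the second, write $g(x)=e^{-\kappa^2/2}$ and $v=(x'-x)/\sqrt2$, and suppose that $0<|v|<\kappa$. Hölder's inequality with exponent $q=\kappa/|v|$ gives
$$g(x')=\mathsf E\big[\mathbf 1_K(x+\sqrt2\,G)\,e^{\langle G,v\rangle-|v|^2/2}\big]\le g(x)^{1-1/q}e^{(q-1)|v|^2/2}=e^{-(\kappa-|v|)^2/2}.$$
Thus $\sqrt{2\ln(1/g(x'))}\ge\kappa-|v|$, which is also trivially true when $|v|\ge\kappa$. $\square$

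It suffices to bound $Q(g\le u)$ under the hypothesis $S/V<1/3$. We may assume that $K$ is a polytope. Indeed, inscribed polytopes close to $K$ satisfy the same hypothesis and have a smaller function $g$.

Write $d_K$ for the distance from $K$, and put
$$W(K)=\int_{\mathbb R^n}e^{-d_K^2/4}=\sum_j2^j\,\Gamma(1+j/2)\,s_j(K).$$
This is a rescaling of Hadwiger's (1975) integral for the Wills functional. By (2) and $\Gamma(1+j/2)\le\sqrt{j!}$,
$$2^j\,\Gamma(1+j/2)\,s_j(K)\le\frac{(2/3)^j}{\sqrt{j!}}\,V.\tag{11}$$
In particular $W(K)\le3V$. The same calculation gives $\int e^{-d_K^2/8}\le CV$.

Let $p(z)$ be the point of $K$ nearest to $z$, and let $T_s(z)=p(z)+s(z-p(z))$.

**Lemma 5.3.** *Let $A\subseteq K$ and $Z\subseteq\mathbb R^n$ be measurable, with $T_sZ\subseteq Z$ for all $s\ge1$. Suppose that $\mathsf P(x+G\in Z)\ge\eta>0$ for all $x\in A$. Then*
$$\int_A\frac1g\le\frac1{\eta^2}\int_Ze^{-d_K^2/4}.$$

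The Cauchy–Schwarz argument below is the one that compares the spread of a metric space with its magnitude; see Willerton (2015) and Leinster and Meckes (2016). Meckes (2019) bounds magnitude, for the exponential kernel, by intrinsic volumes.

**Proof.** Let $j(z)$ be the codimension of the face whose relative interior contains $p(z)$. The map $T_s$ is a piecewise affine bijection with Jacobian $s^{j(z)}$. Let $\gamma$ be the standard Gaussian density, and put
$$\varphi(z)=2^{j(z)/2}\,e^{-d_K(z)^2/2}\,\mathbf 1_Z(T_{\sqrt2}z).$$

For $x\in K$ we have $\langle z-p(z),p(z)-x\rangle\ge0$. Hence
$$|T_{\sqrt2}z-x|^2\ge|z-x|^2+d_K(z)^2.$$
Changing variables by $T_{\sqrt2}$ gives, for $x\in A$,
$$(\varphi*\gamma)(x)\ge\int2^{j(z)/2}\,\mathbf 1_Z(T_{\sqrt2}z)\,\gamma(T_{\sqrt2}z-x)\,dz=\mathsf P(x+G\in Z)\ge\eta.$$
Changing variables by $T_2=T_{\sqrt2}\circ T_{\sqrt2}$ gives
$$\|\varphi\|_2^2\le\int2^{j(z)}e^{-d_K(T_2z)^2/4}\,\mathbf 1_Z(T_2z)\,dz=\int_Ze^{-d_K^2/4}.$$

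Put $\chi=\mathbf 1_A/g$ and $I=\int\chi<\infty$. We have $g=\mathbf 1_K*\gamma*\gamma$ and $2\chi(x)\chi(x')\le\chi(x)^2+\chi(x')^2$. Therefore
$$\|\chi*\gamma\|_2^2=\int_A\int_A\chi(x)\chi(x')(\gamma*\gamma)(x-x')\le\int_A\chi^2g=I.$$
Finally,
$$\eta I\le\langle\chi,\varphi*\gamma\rangle=\langle\chi*\gamma,\varphi\rangle\le\sqrt I\,\|\varphi\|_2.\qquad\square$$

Taking $A=K$ and $Z=\mathbb R^n$, we obtain
$$\int_K\frac1g\le3V.\tag{12}$$
This gives only $Q(g\le u)\le3u$. The remaining factor in Theorem 2.2 comes from the following stability estimate, whose constants do not depend on $n$.

**Lemma 5.4.** *Let $L\subseteq K$ be convex bodies with $\operatorname{vol}(K\setminus L)\le\varepsilon V$. Then, for $0\le j\le n$,*
$$s_j(K)-s_j(L)\le2(j+1)\,\varepsilon^{1/(j+1)}s_j(K).$$

**Proof.** The cases $j=0$ and $j=n$ are immediate. Otherwise, project on a subspace of dimension $n-j$. Let $D$ be the image of $K$, and let $\zeta>0$ be the fraction of $D$ not covered by the image of $L$. By Kubota's formula, it suffices to show that $\zeta\le2(j+1)\varepsilon^{1/(j+1)}$.

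The $j$-th root of the volume of the fiber of $K$ is concave on $D$. Let $H(s)$ be the fraction of $D$ on which this root is at least $s$. By Brunn–Minkowski, $H$ is log-concave, and $H(0)=1$. Let $\sigma>0$ be the largest number with $H(\sigma)\ge1-\zeta/2$.

On a fraction at least $\zeta/2$ of $D$, the fiber misses $L$ and has volume at least $\sigma^j$. So
$$\varepsilon V\ge(\zeta/2)\,\sigma^j\operatorname{vol}_{n-j}(D).$$
On the other hand, log-concavity gives $H(s)\le e^{-\zeta s/(2\sigma)}$ for $s>\sigma$. Therefore
$$\frac V{\operatorname{vol}_{n-j}(D)}=\int_0^\infty js^{j-1}H(s)\,ds\le\sigma^j+j!\Big(\frac{2\sigma}\zeta\Big)^j\le2\,j!\Big(\frac{2\sigma}\zeta\Big)^j.$$
Together these give $(\zeta/2)^{j+1}\le2\,j!\,\varepsilon\le(j+1)^{j+1}\varepsilon$. $\square$

**Proof of the upper bound in Theorem 2.2.** Put
$$\Lambda=\ln(1/u),\qquad R=\Lambda^{1/3},\qquad v=\exp\big(-(\sqrt\Lambda-R/2)^2\big).$$
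Let $L=\{x\in K:g(x)\ge v\}$, which is convex. By (12), $\operatorname{vol}(K\setminus L)\le\varepsilon V$, where $\varepsilon=3v=e^{-(1-o(1))\Lambda}$.

Let $A=\{x\in K:g(x)\le u\}$ and $Z=\{z:d_L(z)\ge R\}$. We check the hypotheses of Lemma 5.3.

By Lemma 5.2, $A\subseteq Z$. The complement of $Z$ is open and convex. So each $x\in A$ lies on the boundary of a halfspace contained in $Z$, and we may take $\eta=1/2$. Also, for every $x\in L$, the distance $|T_sz-x|$ is nondecreasing in $s\ge1$. Hence $T_sZ\subseteq Z$.

Since $d_K\le d_L$ everywhere, Lemma 5.3 gives
$$\begin{aligned}
\frac{\operatorname{vol}(A)}{4u}\le\int_Ze^{-d_K^2/4}
&\le W(K)-W(L)+\int_Ze^{-d_L^2/4}\\
&\le W(K)-W(L)+Ce^{-R^2/8}V.
\end{aligned}$$
The last term is negligible, because $R^2/\sqrt{\Lambda\ln\Lambda}\to\infty$. By Lemma 5.4 and (11),
$$W(K)-W(L)\le18V\max_{j\ge0}\exp\Big(-\frac{\ln(1/\varepsilon)}{j+1}-\frac12\ln j!\Big).$$

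If $j+1\le\sqrt{\Lambda/\ln\Lambda}$, then $\ln(1/\varepsilon)/(j+1)$ is already at least $(1-o(1))\sqrt{\Lambda\ln\Lambda}$. Otherwise,
$$\frac{\ln(1/\varepsilon)}{j+1}+\frac12\ln j!\ge(1-o(1))\Big(\frac\Lambda{j+1}+\frac{(j+1)\ln\Lambda}4\Big)\ge(1-o(1))\sqrt{\Lambda\ln\Lambda}.$$
None of the error terms depends on $K$ or $n$. Since $\ell\ge g$, the theorem follows. $\square$

## 6. Counting the wasted steps

**Proof of Theorem 2.3.** (a) Let $M_0=M(Q_0,\hat Q)$, and let $Q_i$ be the distribution after $i$ proper steps. For every measurable $0\le\varphi\le1$,
$$\Big|\int\varphi\,d(Q_0-\hat Q)\Big|\le M_0\int_0^1\hat Q(\varphi>s)^{1/2}\,ds\le M_0\Big(\int\varphi\,d\hat Q\Big)^{1/2}.$$
Take $\varphi(x)$ to be the probability of being in a given set after $i$ proper steps from $x$. By stationarity, this shows that $M(Q_i,\hat Q)\le M_0$.

We have $\int\ell^{-1}d\hat Q=1/\lambda$ and $\hat Q(\ell<u)\le u\Psi(u)/\lambda$. Hence the expected number of calls for the next proper step is
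$$\begin{aligned}
\int\frac{dQ_i}\ell&\le\frac1\lambda+M_0\int_1^\infty\hat Q(\ell<1/s)^{1/2}\,ds\\
&\le\frac1\lambda+\frac{M_0}{\sqrt\lambda}\int_0^\infty\big(e^\Lambda\Psi(e^{-\Lambda})\big)^{1/2}\,d\Lambda.
\end{aligned}$$
By Theorem 2.2, the last integrand is $\exp(-(\frac12+o(1))\sqrt{\Lambda\ln\Lambda})$. So the integral is a finite absolute constant. Sum over $i<N$.

(b) Take the cone of Section 4 with $D=n^\kappa$, where $\kappa$ will depend only on $q$. Put $u=(8/D)^{n-1}$. By Lemma 4.1,
$$u=n^{-(\kappa+o(1))n},\qquad Q(A)=n^{-(\kappa+1/2+o(1))n}.$$
Let
$$Q_0=(1-\eta)\mu+\eta\,\mu(\,\cdot\mid A),\qquad\eta=\frac\varepsilon2\,\mu(A)^{1-1/q}.$$
The triangle inequality gives $\|dQ_0/d\mu-1\|_{L^q(\mu)}\le\varepsilon$.

If $\mu=Q$, the expected number of calls for the first proper step is at least
$$\frac\eta u=\frac\varepsilon2\,n^{\left(\kappa/q-(1-1/q)/2+o(1)\right)n}.$$
If $\mu=\hat Q$, we use $\hat Q(A)\le uQ(A)/\lambda$. The expected number is then at least
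$$\frac{\eta\,Q(A)}{\lambda\,\hat Q(A)}\ge\frac\varepsilon2\,Q(A)^{1-1/q}u^{-1/q}=\frac\varepsilon2\,n^{\left(\kappa(2/q-1)-(1-1/q)/2+o(1)\right)n}.$$
In both cases the coefficient of $\kappa$ is positive under our assumption on $q$. A sufficiently large $\kappa$ completes the proof. $\square$
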